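\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{\bf An Elementary Proof of Uniform Type I Error Control for the
Dynamic Generalized Covariance Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic generalized covariance measure of Wieck-Sosa, Haddad and Ramdas
tests conditional independence from one trajectory of a nonstationary time
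series. Their main theorem bounds its asymptotic level uniformly over a class
of null distributions. The known proof goes through a strong Gaussian
approximation in growing dimension, the estimation of local long-run
covariances, and a second Gaussian coupling. In this paper, we give a short,
self-contained proof that uses none of these. We replace the residual products
by a sequence of independent bounded vectors, in the statistic and in its
bootstrap version at the same time, and then compare the two through a single
smooth function. The main tools are Doob's $L^2$ inequality, Taylor's formula,
and Gaussian integration by parts. The argument gives a finite-sample bound,
and shows that the total variation condition on the nonstationarity and the
offset in the quantile level can both be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to test whether $X$ and $Y$ are independent given $Z$ is to
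regress each of them on $Z$ and examine the residuals. The generalized
covariance measure (GCM) of \citet{SP} does this for iid data by summing the
products of the residuals. \citet{WHR}, henceforth WHR, extended the idea to a
nonstationary nonlinear process that is observed only once. Their dynamic GCM
(dGCM) is the largest $\ell_p$-norm of the partial sums of the residual
products, and it is calibrated by a Gaussian multiplier bootstrap.

Theorem 3.1 of WHR says that, up to two vanishing offsets, this test has
uniform asymptotic level $\alpha$. The dimension may grow, the covariances may
be singular, and the statistic need not have a limiting distribution. We
reprove the theorem in this generality from textbook facts.

\subsection{Related Work}

The only earlier proof that we know of is in Section B.1 of the supplement to
WHR. It first removes the regression errors by a conditional martingale
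argument. It then applies three results of \citet{MS}: a strong Gaussian
approximation (their Theorem 3.1), an error bound for cumulative local
long-run covariances (Theorem 4.1), and a coupling of two Gaussian partial sum
processes (Proposition 4.2). The first of these rests in turn on the
Wasserstein central limit theorem of \citet{EMZ}. The recent test of
\citet{ShiShah} is analyzed with a martingale central limit theorem, but it
concerns a different statistic, in fixed dimension, under a Granger-type null.

The individual techniques that we use are known. Splitting off three bias
terms, and conditioning on the data of the other regression, comes from
\citet{SP}. Our maximal inequality is a weighted $L^2$ form of the argument of
\citet{LXW}, which \citet{MS} and WHR also use. \citet{Chatterjee} combined the
replacement method of \citet{Lindeberg} with a smooth maximum.
\citet{CCK13,CCK16} used smooth maxima and Slepian's interpolation to justify
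multiplier bootstraps, and \citet{ZC} carried that approach to time series by
blocking and $m$-dependent approximation.

The bootstrap based on overlapping windows goes back to \citet{Zhou}. For the
full sum, \citet{LYZ} compare its covariance directly with the true one, with
no regularity in time, and we do the same along the partial sum process. See
also \citet{PN} for bootstrap theory without limiting distributions under
$\beta$-mixing.

\subsection{Our Contributions}

\begin{itemize}
\item We prove Theorem 3.1 of WHR for every $p\in[2,\infty]$ and for all the
growth rates that it permits. No Gaussian approximation theorem or coupling is
invoked, and both auxiliary lemmas are proved.
\item The main simplification is a single reduction to independent vectors. It
removes the regression errors and the temporal dependence from the statistic
and the bootstrap together, so long-run covariances never appear.
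\item We observe that the conditional independence assumption of WHR makes the
inputs of one error process independent given the inputs of the other
regression. The cross terms then need only the ordinary maximal inequality.
\item The outcome, Theorem~\ref{thm:main}, is a finite-sample bound. It places
no restriction on how quickly the distribution changes over time, and it uses
the unadjusted $1-\alpha$ quantile.
\end{itemize}

\paragraph*{Paper Outline.} Section~\ref{sec:dgcm} recalls the test and
describes the plan of the proof. Section~\ref{sec:theory} states the
assumptions and the results, and Section~\ref{sec:conclusion} comments on
their scope. In the supplement, Section~\ref{app:proofs} proves the results
and Section~\ref{app:lemmas} proves the two lemmas.

\section{The Dynamic Generalized Covariance Measure}\label{sec:dgcm}

\subsection{Setting and Notation}

We fix the sample size $n$ and the distribution $P$, and usually omit both
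from the notation. The usable times, denoted $\mathcal{T}_n$ by WHR, are
relabeled as $[T]=\{1,\ldots,T\}$. At time $t$ we observe vectors $\bm{X}_t$,
$\bm{Y}_t$, $\bm{Z}_t$, which contain the chosen leads and lags. The null
hypothesis is
\begin{equation}\label{eq:null}
\bm{X}_t\indep\bm{Y}_t\mid\bm{Z}_t\quad\text{for every }t\in[T].
\end{equation}
The test examines $D$ pairs $(X_{t,m},Y_{t,m})$, $m\in[D]$, each made of one
coordinate of $\bm{X}_t$ and one of $\bm{Y}_t$. We write $|\cdot|_p$ for the
$\ell_p$-norm on $\R^D$, $|\cdot|=|\cdot|_2$, and $\|A\|=(\E|A|^2)^{1/2}$. An
interval $I$ is a set of consecutive times in $[T]$, and $|I|$ is its size.

\subsection{Regression Errors and Residuals}

Let $f_{t,m}(\bm{Z}_t)=\E(X_{t,m}\mid\bm{Z}_t)$ and
$g_{t,m}(\bm{Z}_t)=\E(Y_{t,m}\mid\bm{Z}_t)$, with estimates $\hat f_{t,m}$ and
$\hat g_{t,m}$. The errors and the estimation errors are
\begin{align*}
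\eps_{t,m}&=X_{t,m}-f_{t,m}(\bm{Z}_t),&
w^f_{t,m}&=f_{t,m}(\bm{Z}_t)-\hat f_{t,m}(\bm{Z}_t),\\
\xi_{t,m}&=Y_{t,m}-g_{t,m}(\bm{Z}_t),&
w^g_{t,m}&=g_{t,m}(\bm{Z}_t)-\hat g_{t,m}(\bm{Z}_t).
\end{align*}
Multiplying coordinatewise, the error products and the residual products are
the vectors
\[
R_t=\eps_t\xi_t,\qquad \hat R_t=(\eps_t+w^f_t)(\xi_t+w^g_t)
\]
in $\R^D$. Under \eqref{eq:null} we have $\E(R_t\mid\bm{Z}_t)=0$, and hence
$\E R_t=0$.

\subsection{The Test and the Main Ideas}

Fix $p\in[2,\infty]$ and a deterministic window size $L$, and put $N=T-L+1$.
Let $e_L,\ldots,e_T$ be iid standard normal variables, independent of
everything else. We write $\PP_e$ and $\E_e$ for integration over these
variables only. A \emph{path} is a family $u=(u_s)_{s=L}^T$ of vectors in
$\R^D$, and we set
\[
S(u)=\max_s|u_s|_p,\qquad |u|_{\max}=\max_s|u_s|.
\]
A sequence $x=(x_t)_{t\in[T]}$ in $\R^D$ determines window sums and two paths,
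\[
W_t(x)=\frac{1}{\sqrt L}\sum_{r=t-L+1}^t x_r,\qquad
U_s(x)=\frac{1}{\sqrt N}\sum_{t=L}^s x_t,\qquad
U^*_s(x)=\frac{1}{\sqrt N}\sum_{t=L}^s e_tW_t(x).
\]
The dGCM statistic is $\hat S=S(U(\hat R))$. Given the data, the vectors
$e_tW_t(\hat R)$ are independent and centered Gaussian with covariances
$W_t(\hat R)W_t(\hat R)^\top$. These are the vectors simulated in Algorithm 1
of WHR, so the critical values are
\[
\hat q_{a}=\inf\bigl\{y:\PP_e\bigl(S(U^*(\hat R))\le y\bigr)\ge a\bigr\}.
\]

Our starting point is that $U$ and $U^*$ are both \emph{linear} in $x$. Hence
\begin{equation}\label{eq:rho}
\rho(x)=\E|U(x)|_{\max}+\E|U^*(x)|_{\max}
\end{equation}
is a seminorm on random sequences, and we may trade $\hat R$ for any sequence
that is close to it in $\rho$. We first trade $\hat R$ for $R$. We then cut
time into blocks of length $B$, average out the inputs that precede each block,
and move the sum over the block to its last time. This produces independent
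vectors. Per coordinate, the averaging costs $B^{-1/2}$ and the move changes a
window sum by $(B/L)^{1/2}$, so we take $B\approx\sqrt L$.

For independent vectors, the expected covariance of $U^*$ equals the covariance
of $U$ up to boundary terms. A Lindeberg replacement and a Gaussian
interpolation then finish the comparison. Since the new vectors have
coordinates of size $O(\sqrt L)$, the third and fourth moments needed there
follow from second moments.

\section{Assumptions and the Main Theoretical Result}\label{sec:theory}

We list the parts of the assumptions of WHR that the proof uses, and indicate
where each one comes from.

\subsection{Predictions}

\begin{assumption}[Inputs of the regressions]\label{as:pred}
There are increasing families of $\sigma$-fields $(\cH^f_t)_{t\in[T]}$ and
$(\cH^g_t)_{t\in[T]}$ such that $w^f_t$ is $\cH^f_t$-measurable and $w^g_t$ is
$\cH^g_t$-measurable. Both are square integrable.
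\end{assumption}

This follows from Assumptions 3.1--3.3 of WHR and the nesting requirement in
their Section 3.2. The $\sigma$-fields are those generated by their input
sequences $\cH_t^{\bm{\hat f}}$ and $\cH_t^{\bm{\hat g}}$. We measure the
accuracy of the regressions by
\[
\delta_1=\max_{t,m}\bigl(\|w^f_{t,m}\|\vee\|w^g_{t,m}\|\bigr),\qquad
\delta_2=\max_{t,m}\|w^f_{t,m}\|\,\|w^g_{t,m}\|.
\]

\subsection{Error Processes}

\begin{assumption}[Inputs of the errors]\label{as:err}
There are iid random vectors $\eta_j=(\eta^\eps_j,\eta^\xi_j)$,
$j\in\mathbb{Z}$, and measurable functions $G^\eps_{t,m}$ such that, for all
$t\in[T]$, $m\in[D]$ and $h\ge0$,
\begin{gather}
\eps_{t,m}=G^\eps_{t,m}(\eta^\eps_t,\eta^\eps_{t-1},\ldots),\qquad
\E(\eps_{t,m}\mid\cH^g_t)=0,\nonumber\\
\eta^\eps_{t-h}\indep\bigl(\cH^g_T,(\eta^\eps_j)_{j<t-h}\bigr)\ \big|\
\bigl(\cH^g_t,\eta^\eps_t,\ldots,\eta^\eps_{t-h+1}\bigr).\label{eq:ci}
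\end{gather}
The same holds with $(\xi,f)$ in place of $(\eps,g)$.
\end{assumption}

This is contained in Assumption 3.4 of WHR, on taking $t'=T$ there.

\subsection{Assumptions for Dependence}

Dependence is measured by resampling one input, as in \citet{Wu}. Let
$R^{(h)}_{t,m}$ be $R_{t,m}$ with $\eta_{t-h}$ replaced by an independent
copy. Let $\bar\eps^{(h)}_{t,m}$ be $\eps_{t,m}$ with $\eta^\eps_{t-h}$
replaced by a \emph{conditional copy}. This is a variable which, given
$(\cH^g_t,\eta^\eps_t,\ldots,\eta^\eps_{t-h+1})$, has the same law as
$\eta^\eps_{t-h}$ and is independent of $(\eta^\eps_j)_{j\le t-h}$. Define
$\bar\xi^{(h)}_{t,m}$ in the same way from $\cH^f_t$.

\begin{assumption}[Decay of dependence]\label{as:dep}
There are $\Theta>0$, $\beta^\infty>1$ and $\beta^R>3/2$ such that, for all
$t$, $m$ and $h\ge0$, almost surely
\[
|\eps_{t,m}|\vee|\xi_{t,m}|\le\Theta,\qquad
|\eps_{t,m}-\bar\eps^{(h)}_{t,m}|\vee|\xi_{t,m}-\bar\xi^{(h)}_{t,m}|
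\le\Theta(h\vee1)^{-\beta^\infty},
\]
and moreover $\|R_{t,m}-R^{(h)}_{t,m}\|\le\Theta(h\vee1)^{-\beta^R}$.
\end{assumption}

Assumption 3.5 of WHR implies this, with constants that do not depend on $n$
or $P$. It asks for the last bound in $L^q$ with $q>4$, and for $\beta^R>3$.
Their Assumption 3.6, which bounds the total variation in time of the causal
representation of $R_t$, is not needed.

\subsection{Main Theoretical Result}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:null} and Assumptions~\ref{as:pred}--\ref{as:dep} hold.
Let $1\le L\le T/2$, $\tau\in(0,1]$ and $\alpha\in(0,1)$, and set
\[
\Delta=\frac{D\sqrt T\,\delta_2+\sqrt D\,\delta_1+\sqrt D\,L^{-1/4}}{\tau}
+\frac{D^{5/2}\log^2T}{\tau^3}\sqrt{\frac LT}.
\]
Then, for a constant $C$ that depends only on $\Theta$, $\beta^\infty$ and
$\beta^R$,
\[
\PP\bigl(\hat S>\hat q_{1-\alpha}+\tau\bigr)\le\alpha+C\sqrt\Delta .
\]
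\end{theorem}

Now let $T=T_n\to\infty$, and let $D$ and $L$ depend on $n$. WHR take positive
offsets $\tau_n\to0$ and $\nu_n\to0$ with
\begin{equation}\label{eq:offset}
\nu_n\gg D\log T\,\Bigl[(D/T)^{2\xi(\bar q^R,\bar\beta^R)}
+\tau_n^{-2}(\varphi_{n,1}+\varphi_{n,2})\Bigr].
\end{equation}
The exponent and the sequences $\varphi_{n,1}$, $\varphi_{n,2}$ are defined in
their Section 3.5. Each sequence is a sum of nonnegative terms, and two of the
terms of $\varphi_{n,1}$ are $(DL/T)^{1/4}$ and $L^{-1/2}$. Whether $a_n\gg b_n$
is read as $b_n=o(a_n)$ or as $b_n=O(a_n)$, condition \eqref{eq:offset}
therefore implies
\begin{equation}\label{eq:omega}
\omega_n:=\tau_n^{-2}D\log T\,\bigl[(DL/T)^{1/4}+L^{-1/2}\bigr]\to0 .
\end{equation}
This is all that we use of their conditions on the offsets and the window size.

\begin{corol}[Theorem 3.1 of WHR]\label{cor:WHR}
For each $n$, let $\mathcal{P}^*_{0,n}$ be a collection of distributions that
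satisfy \eqref{eq:null} and Assumptions~\ref{as:pred}--\ref{as:dep}, with
$\Theta$, $\beta^\infty$, $\beta^R$ independent of $n$ and $P$. Let
$\tau_n\to0$ and $\nu_n\to0$ be positive and satisfy \eqref{eq:offset}, and
suppose that
\[
\sup_{P\in\mathcal{P}^*_{0,n}}\delta_2=o\bigl(T^{-1/2}\tau_n^7D^{-3/2}\bigr),
\qquad
\sup_{P\in\mathcal{P}^*_{0,n}}\delta_1=o\bigl(\tau_n^7D^{-5/2}\bigr).
\]
Then
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal{P}^*_{0,n}}
\PP_P\bigl(\hat S>\hat q_{1-\alpha+\nu_n}+\tau_n\bigr)\le\alpha .
\]
\end{corol}

\section{Conclusion}\label{sec:conclusion}

The level guarantee for the dGCM test needs short memory and accurate
regressions, but no regularity of the error processes in time. Such regularity
may of course still be needed in order to estimate the regression functions.

Although $\nu_n$ can be dropped, $\tau_n$ cannot be dropped under these
assumptions. Take $D=1$, $X=Y=Z=0$ and $\hat f=\hat g=c$, with $c>0$ as small
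as we like. Then $\hat S=c^2\sqrt N$, whereas Doob's and Markov's inequalities
give $\hat q_{1-\alpha}\le2c^2\sqrt L/\alpha$. Without the offset, the test
would always reject once $N>4L/\alpha^2$. Like the original theorem, our result
does not cover a window size chosen from the data.

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENT}
\end{center}

Section~\ref{app:proofs} relies on a maximal inequality (Lemma~\ref{lem:max})
and a smooth indicator (Lemma~\ref{lem:smooth}), both proved in
Section~\ref{app:lemmas}. Throughout, $C$ denotes a constant that depends only
on $\Theta$, $\beta^\infty$ and $\beta^R$, and that may change from line to
line.

\section{Proofs of Main Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $B=\lfloor\sqrt L\rfloor$, so that $B\le L\le T/2\le N$. We begin with two
ways to bound the seminorm \eqref{eq:rho}. Doob's inequality in the multipliers
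gives
\begin{equation}\label{eq:doob}
\E_e|U^*(x)|_{\max}\le2\Bigl(\frac1N\sum_{t=L}^T|W_t(x)|^2\Bigr)^{1/2}.
\end{equation}
If $x$ vanishes except at one time $r$, then $\sum_t|W_t(x)|^2\le|x_r|^2$. The
triangle inequality therefore gives, for every $x$,
\begin{equation}\label{eq:crude}
\rho(x)\le\frac{3}{\sqrt N}\sum_{t=1}^T\E|x_t|.
\end{equation}
To exploit cancellation, we instead sum squares over the coordinates, using the
interval $\{L,\ldots,T\}$ for $U$ and the windows in \eqref{eq:doob} for $U^*$.
This gives
\begin{equation}\label{eq:kappa}
\rho(x)\le3\sqrt D\,\kappa(x),\qquad\text{where}\quad
\kappa(x)=\max_{m}\max_{|I|\ge B}\frac{1}{\sqrt{|I|}}
\Bigl\|\max_{s\in I}\Bigl|\sum_{t\in I,\,t\le s}x_{t,m}\Bigr|\Bigr\|.
\end{equation}

\textbf{Step 1 (Bias Terms):} We have $\hat R-R=w^fw^g+w^g\eps+w^f\xi$. By
\eqref{eq:crude} and the Cauchy--Schwarz inequality,
$\rho(w^fw^g)\le CD\sqrt T\,\delta_2$.

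Consider $w^g\eps$. Apply \eqref{eq:ci} at the lags $0,\ldots,h$. The chain
rule for conditional independence combines these relations into
\[
(\eta^\eps_t,\ldots,\eta^\eps_{t-h})\indep
\bigl(\cH^g_T,(\eta^\eps_j)_{j<t-h}\bigr)\ \big|\ \cH^g_t .
\]
Since $h$ is arbitrary, for every $t\in[T]$:
\begin{enumerate}
\item[(i)] the inputs $(\eta^\eps_j)_{j\le t}$ are mutually independent given
$\cH^g_t$;
\item[(ii)] their joint law given $\cH^g_T$ is the same as their joint law
given $\cH^g_t$.
\end{enumerate}
By (i), once we condition on $\cH^g_t$, the conditional copy in
Assumption~\ref{as:dep} is an ordinary independent copy. So, under almost every
conditional law given $\cH^g_t$, the variable $\eps_{t,m}$ is centered, and
resampling its input at lag $h$ changes it by at most
$\Theta(h\vee1)^{-\beta^\infty}$. These two properties depend only on
$G^\eps_{t,m}$ and on the law of $(\eta^\eps_j)_{j\le t}$. By (ii), they also
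hold given $\cH^g_T$, for all $t$ at once.

Given $\cH^g_T$, the inputs are independent by (i) with $t=T$, and the
$w^g_{t,m}$ are constants. Lemma~\ref{lem:max}, applied under this conditional
law with $c_{t,h}=w^g_{t,m}$, yields
\[
\E\Bigl(\max_{s\in I}\Bigl|\sum_{t\in I,\,t\le s}w^g_{t,m}\eps_{t,m}\Bigr|^2
\ \Big|\ \cH^g_T\Bigr)\le C\sum_{t\in I}(w^g_{t,m})^2 .
\]
Taking expectations, $\kappa(w^g\eps)\le C\delta_1$. By symmetry
$\kappa(w^f\xi)\le C\delta_1$, and so
\begin{equation}\label{eq:step1}
\rho(\hat R-R)\le C\bigl(D\sqrt T\,\delta_2+\sqrt D\,\delta_1\bigr).
\end{equation}

\textbf{Step 2 (Reduction to Independent Vectors):} Cut $[T]$ into the blocks
$\{1,\ldots,B\}$, $\{B+1,\ldots,2B\}$, and so on, the last of which may be
incomplete. Let $k(t)\in[B]$ be the position of $t$ in its block, and define
\[
\tilde R_t=\E(R_t\mid\eta_t,\ldots,\eta_{t-k(t)+1}),\qquad
V_t=\begin{cases}\tilde R_{t-B+1}+\cdots+\tilde R_t&\text{if }k(t)=B,\\
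0&\text{otherwise.}\end{cases}
\]
The $V_t$ are centered. They are independent, because different blocks use
disjoint sets of inputs.

Apply Lemma~\ref{lem:max} to a coordinate of $R$, with
$\theta_h=\Theta(h\vee1)^{-\beta^R}$. The weights
$c_{t,h}=\mathbf{1}\{h<k(t)\}$ produce $\tilde R$. Hence, for every interval
$I$,
\begin{equation}\label{eq:tilde}
\Bigl\|\sum_{t\in I}\tilde R_{t,m}\Bigr\|\le C\sqrt{|I|},
\qquad\text{and also}\qquad|\tilde R_{t,m}|\le\Theta^2 .
\end{equation}
The weights $c_{t,h}=\mathbf{1}\{h\ge k(t)\}$ produce $R-\tilde R$. If
$|I|\ge B$, then at most $2h|I|/B$ times $t\in I$ have $k(t)\le h$. As
$\beta^R>3/2$, it follows that
\begin{equation}\label{eq:cut}
\kappa(R-\tilde R)\le3\sum_{h\ge0}\theta_h\sqrt{2h/B}\le CB^{-1/2}.
\end{equation}

Next, $J_s=\sum_{t=1}^s(\tilde R_t-V_t)$ is a sum of fewer than $B$ consecutive
terms $\tilde R_t$, since complete blocks cancel. By \eqref{eq:tilde},
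$|J_s|\le CB\sqrt D$ and $\|J_s\|\le C\sqrt{BD}$. We use the first bound in
$U_s(\tilde R-V)=(J_s-J_{L-1})/\sqrt N$, and the second, through
\eqref{eq:doob}, in $W_t(\tilde R-V)=(J_t-J_{t-L})/\sqrt L$. This gives
$\rho(\tilde R-V)\le C\sqrt D\,(B/\sqrt T+\sqrt{B/L})$. Together with
\eqref{eq:kappa} and \eqref{eq:cut}, we obtain
\begin{equation}\label{eq:step2}
\rho(R-V)\le C\sqrt D\,\bigl(L^{-1/4}+\sqrt{L/T}\bigr).
\end{equation}
Finally, \eqref{eq:tilde} gives $\E V_{t,m}^2\le CB$, and $V_t=0$ unless $B$
divides $t$. Thus
\begin{equation}\label{eq:V}
|V_{t,m}|\le C\sqrt L,\qquad
\sum_{t\in I}\E V_{t,m}^2\le C(|I|\vee L)\quad\text{for every interval }I.
\end{equation}

\textbf{Step 3 (Lindeberg Replacement):} Fix $y\in\R$, and let $F=F_y$ and
$K_1,K_2,K_3$ be as in Lemma~\ref{lem:smooth}. Put $\Lambda_t=\E V_tV_t^\top$,
and let $V^\dagger_t\sim\mathcal{N}(0,\Lambda_t)$ be independent of each other
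and of everything else.

Replace $V_t$ by $V^\dagger_t$ in $\E F(U(V))$, one $t$ at a time. The vector
$V_t$ contributes to $U(V)$ a path of norm $|V_t|/\sqrt N$. Expand $F$ to second
order about the path with the $t$-th contribution removed. The terms of order
at most two have the same expectation for $V_t$ and $V^\dagger_t$, so
\[
\bigl|\E F(U(V))-\E F(U(V^\dagger))\bigr|
\le\frac{K_3}{6N^{3/2}}\sum_{t=L}^T\bigl(\E|V_t|^3+\E|V^\dagger_t|^3\bigr).
\]
The Gaussian bound $\E|V^\dagger_t|^4\le3\|V_t\|^4$ and Jensen's inequality
give $\E|V^\dagger_t|^3\le3\E|V_t|^3$. By \eqref{eq:V},
$\sum_t\E|V_t|^3\le C\sqrt{DL}\sum_t\E|V_t|^2\le C\sqrt{DL}\,DT$. Therefore
\begin{equation}\label{eq:step3}
\bigl|\E F(U(V))-\E F(U(V^\dagger))\bigr|\le CK_3D^{3/2}\sqrt{L/T}.
\end{equation}

\textbf{Step 4 (Covariance Approximation):} Write $W_t=W_t(V)$. Given $V$, the
paths $U^*(V)$ and $U(V^\dagger)$ are independent and centered Gaussian. Their
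covariance matrices between times $s$ and $s'$ differ by $Q_{s\wedge s'}$,
where
\[
Q_s=\frac1N\sum_{t=L}^s\bigl(W_tW_t^\top-\Lambda_t\bigr).
\]
For $0\le a\le1$, let $u^a=\sqrt a\,U^*(V)+\sqrt{1-a}\,U(V^\dagger)$. Gaussian
integration by parts gives, for $0<a<1$,
\[
\frac{d}{da}\E\bigl(F(u^a)\mid V\bigr)=\frac12\sum_{s,s'}\sum_{m,m'}
(Q_{s\wedge s'})_{mm'}\,
\E\Bigl(\frac{\partial^2F}{\partial u_{s,m}\partial u_{s',m'}}(u^a)
\ \Big|\ V\Bigr).
\]
An entry of a matrix is bounded by its operator norm. So, integrating over $a$,
\begin{equation}\label{eq:slepian}
\bigl|\E_eF(U^*(V))-\E F(U(V^\dagger))\bigr|
\le K_2\sum_{m,m'}\max_s|(Q_s)_{mm'}|.
\end{equation}

We first bound the mean of $Q_s$. By independence,
$\E W_tW_t^\top=L^{-1}\sum_{j=0}^{L-1}\Lambda_{t-j}$, so the sum over $t$
telescopes:
\[
\E Q_s=\frac{1}{NL}\sum_{j=0}^{L-1}
\Bigl(\sum_{r=L-j}^{L-1}\Lambda_r-\sum_{r=s-j+1}^{s}\Lambda_r\Bigr).
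\]
By \eqref{eq:V} and the Cauchy--Schwarz inequality, each entry is at most
$CL/N$ in absolute value.

We now bound the fluctuation. With sums over the window that ends at $t$,
independence and \eqref{eq:V} give
\[
\E W_{t,m}^4\le\frac{1}{L^2}\Bigl[3\Bigl(\sum_r\E V_{r,m}^2\Bigr)^2
+\sum_r\E V_{r,m}^4\Bigr]\le C .
\]
Split $\{L,\ldots,T\}$ into its $L$ residue classes modulo $L$. Within a class
the windows are disjoint. So the products $W_{t,m}W_{t,m'}$ in a class are
independent, have bounded variances, and number at most $2N/L$. Doob's
inequality in each class shows that
\[
\E\max_s|(Q_s-\E Q_s)_{mm'}|\le\frac LN\cdot C\sqrt{N/L}=C\sqrt{L/N}.
\]
Inserting both bounds into \eqref{eq:slepian},
\begin{equation}\label{eq:step4}
\E\bigl|\E_eF(U^*(V))-\E F(U(V^\dagger))\bigr|\le CK_2D^2\sqrt{L/T}.
\end{equation}

\textbf{Step 5 (The Level):} Let $\mu(y)=\E F_y(U(\hat R))$ and
$\mu^*(y)=\E_eF_y(U^*(\hat R))$. The function $F_y$ is $K_1$-Lipschitz for
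$|\cdot|_{\max}$. Hence \eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:step3}
and \eqref{eq:step4} give, for each fixed $y$,
\begin{equation}\label{eq:compare}
\E|\mu^*(y)-\mu(y)|\le K_1\,\rho(\hat R-V)
+C\bigl(K_3D^{3/2}+K_2D^2\bigr)\sqrt{L/T}\le C\Delta .
\end{equation}
We may assume that $\alpha+\sqrt\Delta<1$. The function $\mu$ is continuous,
with limits $1$ at $-\infty$ and $0$ at $+\infty$. We can therefore choose a
deterministic $y$ with $\mu(y)=\alpha+\sqrt\Delta$.

If $\hat q_{1-\alpha}\le y$, then
$\mu^*(y)\le\PP_e(S(U^*(\hat R))>y)\le\alpha$, so that
$|\mu^*(y)-\mu(y)|\ge\sqrt\Delta$. By \eqref{eq:compare} and Markov's
inequality, this has probability at most $C\sqrt\Delta$. Consequently
\[
\PP\bigl(\hat S>\hat q_{1-\alpha}+\tau\bigr)
\le\PP(\hat S>y+\tau)+\PP(\hat q_{1-\alpha}\le y)
\le\mu(y)+C\sqrt\Delta=\alpha+(C+1)\sqrt\Delta,
\]
which proves the theorem.

\subsection{Proof of Corollary~\ref{cor:WHR}}

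For large $n$ we have $\tau_n\le1$, $\log T\ge1$ and, by \eqref{eq:omega},
$L\le T/2$. Take $\tau=\tau_n$ in Theorem~\ref{thm:main}. Bounding the four
terms of $\Delta$ in order,
\[
\sup_{P\in\mathcal{P}^*_{0,n}}\Delta
\le o\bigl(\tau_n^6D^{-1/2}\bigr)+o\bigl(\tau_n^6D^{-2}\bigr)
+\omega_n^{1/2}+\tau_n\omega_n^2\to0 .
\]
The constant $C$ does not depend on $n$ or $P$, and
$\hat q_{1-\alpha+\nu_n}\ge\hat q_{1-\alpha}$. The corollary follows.

\section{Auxiliary Lemmas}\label{app:lemmas}

The first lemma adds weights to the decomposition used by \citet{LXW}. The
inputs need not be identically distributed, which matters in Step 1.

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $(\eta_j)_{j\le T}$ be independent, and let
$A_t=G_t(\eta_t,\eta_{t-1},\ldots)$, $t\in[T]$, be real, centered and square
integrable. Suppose that $\|A_t-A_t^{(h)}\|\le\theta_h$ with
$\sum_h\theta_h<\infty$, where $A_t^{(h)}$ is $A_t$ with $\eta_{t-h}$ replaced
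by an independent copy. Put $\cG_j=\sigma(\eta_i:j\le i\le T)$ and
\[
d_{t,h}=\E(A_t\mid\cG_{t-h})-\E(A_t\mid\cG_{t-h+1}),\qquad h\ge0 .
\]
Then $\sum_{h<k}d_{t,h}=\E(A_t\mid\eta_t,\ldots,\eta_{t-k+1})$ for $k\ge1$, and
$\sum_{h\ge0}d_{t,h}=A_t$ in $L^2$. For every bounded array of constants
$c_{t,h}$ and every interval $I$,
\[
\Bigl\|\max_{s\in I}\Bigl|\sum_{t\in I,\,t\le s}\ \sum_{h\ge0}c_{t,h}d_{t,h}
\Bigr|\Bigr\|\le3\sum_{h\ge0}\theta_h\Bigl(\sum_{t\in I}c_{t,h}^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The inputs after time $t$ are independent of those up to time $t$. In
particular $\E(A_t\mid\cG_{t+1})=0$, and the two identities follow by
telescoping and martingale convergence. Also
$d_{t,h}=\E(A_t-A_t^{(h)}\mid\cG_{t-h})$, so $\|d_{t,h}\|\le\theta_h$.

Fix $h$. Taken in decreasing order of $t\in I$, the variables $c_{t,h}d_{t,h}$
are martingale differences with respect to the $\sigma$-fields $\cG_{t-h}$.
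Their total has $L^2$ norm at most $\theta_h(\sum_{t\in I}c_{t,h}^2)^{1/2}$. By
Doob's inequality, the largest absolute sum over a final segment of $I$ has
$L^2$ norm at most twice this. A sum over an initial segment is the total minus
a sum over a final segment, which gives the factor $3$. Now sum over $h$.
\end{proof}

The second lemma is the smoothing of \citet{CCK13}, preceded by a Gaussian
smoothing of the norm so that all $p$ are treated together. For a smooth
function $F$ of a path, let $\partial_s$ denote differentiation in
$u_s\in\R^D$, and put
\[
[F]_k(u)=\sum_{s_1,\ldots,s_k}
\bigl|\partial_{s_1}\cdots\partial_{s_k}F(u)\bigr|_{\mathrm{op}},
\]
where $|\cdot|_{\mathrm{op}}$ is the supremum of a $k$-linear form over
Euclidean unit vectors. The $k$-th derivative of $F$ in the direction of a path
$v$ is then at most $[F]_k\,|v|_{\max}^k$ in absolute value.

\begin{lemma}[Smooth indicator]\label{lem:smooth}
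Let $T\ge2$ and $\tau>0$. There are smooth functions $F_y$ of a path,
continuous in $y\in\R$, such that
\[
\mathbf{1}\{S(u)\ge y+\tau\}\le F_y(u)\le\mathbf{1}\{S(u)>y\}
\]
and, with an absolute constant $C$,
\[
[F_y]_k\le K_k:=C\tau^{-k}\bigl(\sqrt D\log T\bigr)^{k-1},\qquad k=1,2,3 .
\]
\end{lemma}

\begin{proof}
Let $\lambda=2(\sqrt D+\log T)/\tau$ and $\gamma\sim\mathcal{N}(0,I_D)$. Fix a
smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on
$[1,\infty)$. Define
\begin{gather*}
\psi(z)=\E|z+\gamma/\lambda|_p,\qquad H(u)=\sum_se^{\lambda\psi(u_s)},\\
M=\lambda^{-1}\log H,\qquad F_y=\chi\bigl((M-y)/\tau\bigr).
\end{gather*}
By Jensen's inequality and $|\cdot|_p\le|\cdot|$, we have
$|z|_p\le\psi(z)\le|z|_p+\sqrt D/\lambda$. Hence
$S\le M\le S+(\sqrt D+\log T)/\lambda=S+\tau/2$, which proves the first claim.

Let $a_1,a_2,a_3$ be unit vectors. The norm $|\cdot|_p$ is $1$-Lipschitz, so
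its derivative $b$ in the direction $a_1$ exists almost everywhere and
$|b|\le1$. Let the first derivative of $\psi$ fall on the norm and the others
on the Gaussian density. The successive derivatives in the directions
$a_1,a_2,a_3$ are then the expectations of $b(z+\gamma/\lambda)$ multiplied by
\[
1,\qquad\lambda\langle a_2,\gamma\rangle,\qquad
\lambda^2\bigl(\langle a_2,\gamma\rangle\langle a_3,\gamma\rangle
-\langle a_2,a_3\rangle\bigr).
\]
Thus $|\nabla^k\psi|_{\mathrm{op}}\le2\lambda^{k-1}$ for $k=1,2,3$.

For a smooth function $\phi$ of one variable, the chain rule gives
\[
[\phi\circ F]_k\le C\sum_{j=1}^k|\phi^{(j)}(F)|
\sum_{\substack{k_1+\cdots+k_j=k\\k_1,\ldots,k_j\ge1}}
[F]_{k_1}\cdots[F]_{k_j},\qquad k=1,2,3 .
\]
Applied to each summand of $H$, this yields $[H]_k\le C\lambda^kH$. Applied to
the logarithm, it yields $[M]_k\le C\lambda^{k-1}$. Applied to $\chi$, it yields
\[
[F_y]_k\le C\sum_{j=1}^k\tau^{-j}\lambda^{k-j}\le C\tau^{-1}\lambda^{k-1},
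\]
since $\lambda\ge1/\tau$. Finally, $\lambda\le C\sqrt D\log T/\tau$.
\end{proof}

\end{document}
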